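# Can more taxa redeem maximum likelihood with a free rate at every site?

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to let sites evolve at different speeds is to give each site its own rate and to maximize the likelihood over all these rates, together with the tree and its branch lengths. Steel (2011) asked whether this long-used method is prone to statistical inconsistency (SIN). We answer the question for the symmetric models with any number of states, including the Jukes–Cantor model. For every number of taxa $n\ge4$ there are branch lengths for which all topologies receive exactly the same likelihood, and for every large $n$ the method can be positively misleading. Nevertheless, once a range of branch lengths is fixed, a finite number of taxa removes the inconsistency. This holds for all trees when the branches are below the Kesten–Stigum bound, and for almost all trees for any range. In these cases a number of sites nearly linear in $n$ suffices. The site rates need not follow any distribution, and the likelihood is maximized without constraints.

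## 1. Introduction

Maximum likelihood (ML) is statistically consistent in phylogenetics when the sites are independent and identically distributed under an identifiable model. At the other extreme lies the 'no common mechanism' (NCM) model, in which each site has its own branch lengths. There ML coincides with maximum parsimony (Tuffley and Steel, 1997), and so inherits its inconsistency (Felsenstein, 1978).

The first model one meets between these extremes has a single set of branch lengths and one free rate for each site. ML under this model was described by Olsen (see Swofford et al., 1996). We call it *per-site rate ML* (PSR). Steel (2011) opened his study of NCM models by asking whether PSR can lead to SIN. His theorems concern models with more freedom at each site, and they leave this question open.

We show that the answer depends on the order in which one fixes the number of taxa and the range of the branch lengths. If the number of taxa is fixed first, PSR is inconsistent (Theorem 1). If the range is fixed first, PSR is consistent on sufficiently large trees, subject to a condition on depth when the branches are long (Theorem 2).

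We first review the arguments surrounding PSR, then define the method and state the two results. We next describe the inequality behind Theorem 2, which says that on a large tree the freedom to choose a rate helps a wrong tree hardly more than it helps the true one. All proofs are in the Appendix.

## 2. Some reasons for and against a free rate at each site

PSR makes no assumption about the distribution of rates, and it avoids summing over rate classes at every site. Versions in which each site chooses from a finite menu of rates are used in RAxML (Stamatakis, 2006) and FastTree (Price et al., 2010), and they perform well on large data sets.

The objection is that each new site brings a new parameter. This is the setting of Neyman and Scott (1948), and it has often been suspected that PSR may converge on a wrong tree (Felsenstein, 2004; Evans and Warnow, 2004). Inconsistency has been proved for two related methods: ML with ancestral sequences treated as parameters (Mossel et al., 2009), and ML with separate branch lengths for each locus (Roch et al., 2019). Neither result covers PSR. For two states, suitably chosen rate distributions can make different trees indistinguishable (Steel et al., 1994). That obstruction does not apply to the Jukes–Cantor model, for which linear invariants are consistent even under NCM (Steel, 2011).

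One might hope that a site observed in many taxa reveals its own rate. The closest earlier result in this direction is due to Mossel and Roch (2013). They showed that large trees with bounded branch lengths are identifiable under very general rate distributions, and they gave an algorithm that sorts sites by rate and uses polynomially many sites. Their work does not concern ML. For ML with equal rates and discretized branch lengths, sequence length bounds were obtained by Roch and Sly (2017). In regular models with a fixed number of shared parameters, one nuisance parameter for every $n$ observations produces a bias of order $1/n$ (McCullagh and Tibshirani, 1990; Hahn and Newey, 2004). That theory does not apply directly here. The observations at a site are dependent, the number of shared parameters grows with $n$, and the true tree must beat every other tree with arbitrary branch lengths.

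To our knowledge, neither of the two theorems below has been established before.

## 3. ML estimation with per-site rates

### 3.1. The model

We use the symmetric model $N_r$ on the state space $\mathbb Z_r$, where $r\ge2$. The case $r=4$ is the Jukes–Cantor model. Let $T$ be an unrooted binary tree with leaf set $[n]$ and positive branch lengths $t=(t_e)$. One vertex receives a uniform state. Along an edge $e$ the state is copied with probability $e^{-t_e}$, and is otherwise redrawn uniformly. Thus $t_e$ is $r/(r-1)$ times the expected number of substitutions. Write $p_{T,t}$ for the resulting distribution on site patterns $x\in\mathbb Z_r^n$.

The data are independent patterns $u_1,\dots,u_k$, where $u_i$ has distribution $p_{T,\rho_it}$. The rates $\rho_i$ are unknown constants.

### 3.2. The method

For a candidate tree $T'$ put

$$S_{T',t'}(x)=\sup_{\rho>0}p_{T',\rho t'}(x),\qquad \mathcal L(T')=\sup_{t'}\prod_{i=1}^kS_{T',t'}(u_i),$$

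where $t'$ ranges over all positive branch lengths. PSR returns a binary tree that maximizes $\mathcal L$. The method is not told any bounds on the lengths or the rates. Constant sites contribute the factor $1/r$ to every tree, so invariable sites can be added without affecting anything below.

### 3.3. The depth of a tree

Deleting an edge divides a tree into two *clades*, each rooted at an endpoint of that edge. The *depth* of the tree is the maximum, over all clades, of the number of edges from the root of the clade to its nearest leaf. It is at most $\log_2n$. Under the uniform and the Yule–Harding distributions it is $O(\log\log n)$ with probability tending to 1 (Erdős et al., 1999a,b).

## 4. When does PSR lead to SIN?

Steel distinguishes a mild form of SIN, in which a method is unable to decide between trees, from a strong form, in which it is positively misleading. PSR exhibits both, even when there is no rate variation at all.

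**Theorem 1.** *Let $r\ge2$, and suppose that all sites have rate 1.*

i. **[Mild SIN for every tree]** *For every binary tree $T$ with $n\ge4$ leaves there are positive branch lengths for which, with probability tending to 1 as $k\to\infty$, all binary trees have the same value of $\mathcal L$.*

ii. **[Strong SIN for every large number of taxa]** *For every sufficiently large $n$ there are a binary tree $T$ on $n$ leaves, positive branch lengths on $T$, and another tree $T'$, such that $\mathcal L(T')>\mathcal L(T)$ with probability tending to 1 as $k\to\infty$.*

In the example for Part (ii), two long branches form a cherry in $T$, and PSR prefers to separate them. This is the opposite of long-branch attraction.

Both examples use branches that become very short as $n$ grows. Our main result concerns branch lengths in a fixed range.

**Theorem 2.** *For every $r\ge2$ and $0<f<g<\infty$ there are positive constants $n_0,c,C$ with the following property. Let $T$ be a binary tree with $n\ge n_0$ leaves and branch lengths $t$. Let the rates be arbitrary, subject to*

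$$f\le\rho_it_e\le g\quad\text{for all sites } i \text{ and edges } e.$$

*Let $\epsilon_k$ be the probability that $T$ is not the unique maximizer of $\mathcal L$.*

i. **[Consistency for all trees with short branches]** *If $g<\frac12\log2$, then $\epsilon_k\le\exp(Cn\log n-ck)$.*

ii. **[Consistency for almost all trees with any branch length bounds]** *For any $g$, if $T$ has depth $h\le c\log n$, then $\epsilon_k\le\exp(Cn\log n-c\,e^{-16gh}k)$.*

The value $\frac12\log2$ is the Kesten–Stigum bound, about $0.26$ substitutions per site for the Jukes–Cantor model. In case (i), $O(n\log n)$ sites suffice. By Section 3.3, case (ii) covers almost all trees, and for these $n(\log n)^{O(1)}$ sites suffice.

Note that $n$ stays fixed as $k$ grows. No site rate is estimated consistently, yet the topology is recovered exactly.

## 5. Measuring the cost of fitting the rates

For distributions $P,Q$ on site patterns, let $A(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ be their *affinity*, and let $d_{TV}(P,Q)$ be their variational distance. With known rates, the square root of the likelihood ratio of $Q$ to $P$ has mean $A(P,Q)$ under $P$, and this is less than 1 when $Q\neq P$. The next result shows that almost the same bound holds after both likelihoods have been maximized over the rate. It places no restriction on the shape of the tree or on $g$.

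**Theorem 3.** *For every $r\geq 2$ and $0<f<g<\infty$ there is $c_0\in(0,1]$ such that the following holds for all large $n$. Let $X$ have distribution $P=p_{T,t}$, where every $t_e\in[f,g]$. Then for every binary tree $T'$ and all positive lengths $t'$,*

$$\mathbb E\sqrt{\frac{S_{T',t'}(X)}{S_{T,t}(X)}}\ \le\ \sup_{\rho>0}A(P,p_{T',\rho t'})+n^{-c_0}.\tag{1}$$

The proof has three parts. First, any tree that fits $P$ even moderately well must share with $T$ a family of small disjoint subtrees that cover almost all the leaves. Second, these subtrees carry almost all the Fisher information about the rate. This holds on both sides of the Kesten–Stigum bound, and it is where the symmetry of the model matters most. Third, it follows that fitting the rate multiplies the two likelihoods by almost the same random factor, which cancels in the ratio.

## 6. Concluding comments

The doubts about PSR are justified, since no number of taxa protects it for all branch lengths. Its good behaviour on large data sets also has a mathematical basis. A growing number of nuisance parameters is compatible with exact consistency of ML under a finite-state model.

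Our results have limits. The constant $n_0$ supplied by the proof is far too large to guide practice. The theorems concern the exact maximizer with unrestricted rates, rather than the approximations used in software. We do not know whether the depth condition in Theorem 2(ii) can be dropped: for deep trees with long branches, the signal for the deepest edges may be smaller than the error term in (1). Finally, the proof does not cover unequal base frequencies, and it would be interesting to know whether Theorem 3 remains true for them.

## 7. Appendix: Technical details

Except in Section 7.4, $C$ and $c$ denote positive constants that depend only on $r,f,g$ and may change from line to line, and $n$ is assumed large. We write $\sigma_v$ for the state at a vertex $v$, and $\omega$ for a primitive $r$th root of unity. Path lengths in $(T,t)$ and $(T',t')$ are denoted by $d$ and $d'$. For a leaf set $L$, let $T[L]$ be the subtree spanned by $L$, and let $T|L$ be this subtree with its vertices of degree two suppressed. Rates are written on a logarithmic scale:

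$$P_s=p_{T,e^st},\qquad Q_s=p_{T',e^st'},\qquad P=P_0,\qquad Q=Q_0.$$

We use the following elementary facts.

**(F1)** The increments of $\sigma$ along the edges are independent, and $\mathbb E\,\omega^{\sigma_u-\sigma_v}=e^{-d(u,v)}$. The *relative pattern* on a vertex set $O$ is $\sigma_O$ taken up to addition of a common constant. Given its relative pattern, $\sigma_O$ is uniform. Sets that span edge-disjoint subtrees have independent relative patterns.

**(F2)** The states can be generated by keeping each edge independently with probability $e^{-t_e}$, and giving each resulting cluster an independent uniform state.

**(F3)** Affinity is multiplicative over independent coordinates, and does not decrease when the data are replaced by a function of the data. Also $e^{-KL/2}\le A\le1-d_{TV}^2/2$, where $KL$ is the Kullback–Leibler divergence.

**(F4)** There is $\gamma\in(0,\frac12]$, depending only on $f$, with the following property. In a binary tree with edges of length at least $f/4$, every point $v$ and every set $B$ of at most $M$ vertices satisfy $\sum_{b\in B}e^{-d(v,b)/2}\le CM^{1-\gamma}$. Indeed, only $O(\sqrt M)$ vertices lie within $\frac12\log_2M$ edges of $v$.

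**(F5)** Each partial derivative of $\log p_{T,t}(x)$ of a fixed positive order in the variables $\log t_e$ is bounded, uniformly in $T,t,x$. This is immediate for the logarithm of one transition probability. In general the derivative is a polynomial in ratios $(\partial^\alpha p)/p$, each of which is a conditional expectation of a bounded quantity given $x$.

### 7.1. Six lemmas

**Lemma 1 (Rounding).**

(a) *For any $T',t'$ and $w\ge0$ there is a set $\Gamma\subset\{|s|\ge w\}$ of at most $n^5$ points with $\sup_{|s|\ge w}Q_s(x)\le2\max_{s\in\Gamma}Q_s(x)$ for all $x$.*

(b) *For each $T'$ there is a set of at most $e^{Cn\log n}$ length vectors such that every $t'$ satisfies $S_{T',t'}\le(1+1/n)S_{T',t''}$ pointwise for some $t''$ in the set.*

*Proof.* Put $\varepsilon=n^{-3}$. Changing an edge length from $l$ to $\tilde l$ multiplies each transition probability by at least $e^{-C\varepsilon}$ in each of three cases:

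$$|\log(\tilde l/l)|\le\varepsilon;\qquad l\le\tilde l\le\varepsilon;\qquad l,\tilde l\ge1/\varepsilon.\tag{2}$$

Take a grid of $O(n^3\log n)$ points from $\varepsilon$ to $1/\varepsilon$, with consecutive ratios at most $e^\varepsilon$. Mark those $s$ for which some $e^st'_e$ is a grid point, and mark $\pm w$. Move any $s$ up to the next marked point, or down to the last one if there is no next one. Every edge falls under (2), so $Q_s(x)$ is multiplied by at least $e^{-Cn\varepsilon}$. This proves (a).

Without the marks $\pm w$, the same argument shows that, up to a factor $e^{Cn\varepsilon}$, we need only consider rates at which some edge $e_0$ has length in $[\varepsilon,1/\varepsilon]$. Sort the numbers $\log t'_e$, and reduce every gap exceeding $2\log(1/\varepsilon)$ to that value. Given a rate as above, scale the new vector so that $e_0$ has the same length as before. Again every edge falls under (2). Finally translate the logarithms so that the smallest is 0, and round them to multiples of $\varepsilon$. There are at most $e^{Cn\log n}$ outcomes, and the total loss is a factor $e^{Cn\varepsilon}\le1+1/n$. ∎

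**Lemma 2 (Cutting).** *Let $1\le m\le n$. Every binary tree with $n$ leaves has a set $Z$ of interior vertices whose removal leaves at most $9n/m$ components, each with at most $m$ vertices and at most two neighbours in $Z$. We call the nonempty leaf sets of these components* blocks. *If the tree $T$ has lengths in $[f,g]$, then $T|L$ has lengths in $[f,3g]$ for every block $L$.*

*Proof.* Root the tree at an interior vertex. Repeatedly choose a lowest vertex whose remaining subtree has more than $m$ vertices, and delete that subtree. At most $2n/m$ vertices are chosen. Let $Z$ be their closure under least common ancestors, so that $|Z|\le4n/m$. There are at most $2|Z|+1$ components, and each has at most one neighbour above it and one below it. The third edge at a vertex of degree two in $T[L]$ must lead towards one of these neighbours, so there are at most two such vertices. ∎

For a vertex set $O$, let $I(O)$ be the Fisher information about $s$ in $\sigma_O$, when all lengths are multiplied by $e^s$. By (F5), the increment on one edge has information at most $C$, whatever its length. In particular $I([n])\le Cn$.

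**Lemma 3 (Information about the rate is local).** *Let $T'$ have arbitrary positive lengths. Let $L_1,\dots,L_J$ be leaf sets with $4\le|L_j|\le m$ that span vertex-disjoint subtrees, and suppose that every edge of every $T'|L_j$ has length at least $f/4$. If $b$ leaves lie outside these sets, then*

$$I([n])-\sum_jI(L_j)\le C(J+b)\,m^{1-\gamma}.$$

*Proof.* Write $I(v\mid O)=I(O\cup\{v\})-I(O)$. If $\pi$ is the conditional law of $\sigma_v$ given $\sigma_O$, then $I(v\mid O)=\mathbb E\sum_a\dot\pi(a)^2/\pi(a)$, where the dot denotes $\partial_s$. We first show that

$$I(v\mid O)\le Cm^{1-\gamma}\quad\text{whenever } O\cup\{v\}\subseteq T'[L_j].\tag{3}$$

Root $T'[L_j]$ at $v$, and suppress the vertices of degree two outside $O\cup\{v\}$. Let $O_u$ be the part of $O$ at or below $u$, and put $G_u=I(u\mid O_u)$. This is zero if $u\in O$ or if $O_u$ is empty.

Let $u\notin O$ have children $u_i$. The state $\sigma_u$ is uniform, and the branches below it are conditionally independent, so $I(O_u\cup\{u\})=\sum_iI(O_{u_i}\cup\{u\})$. By (F1), the relative patterns on the sets $O_{u_i}$ are independent, and each is sufficient for the states on its set. Hence $I(O_u)\ge\sum_iI(O_{u_i})$ (compare Carlen, 1991). Subtracting,

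$$G_u\le\sum_iI(u\mid O_{u_i}).$$

Let the edge $uu_i$ have length $l$, and put $\theta=e^{-l}$. Given the states on $O_{u_i}$, the conditional laws $\pi$ of $\sigma_{u_i}$ and $\tilde\pi$ of $\sigma_u$ satisfy $\tilde\pi=\theta\pi+(1-\theta)/r$. So $\partial_s\tilde\pi=\theta\dot\pi-l\theta(\pi-1/r)$. We use $(y+z)^2\le y^2/\sqrt\theta+z^2/(1-\sqrt\theta)$, together with $\tilde\pi\ge\theta\pi$ and $\tilde\pi\ge(1-\theta)/r$, to obtain

$$I(u\mid O_{u_i})\le\sqrt\theta\,G_{u_i}+\frac{r\,l^2\theta^2}{(1-\theta)(1-\sqrt\theta)}\le e^{-l/2}G_{u_i}+C.$$

Iterate downwards from $v$, stopping at vertices of $O$. This gives $G_v\le C\sum_ue^{-d'(v,u)/2}$, where $u$ runs over $v$ and the vertices of $T'|L_j$. Now (F4) proves (3).

Contract each $T'[L_j]$ to a point. The resulting tree has degree three at all but at most $J+b$ vertices, so it has at most $2(J+b)$ edges. Let $O_j$ consist of $L_j$ and the endpoints of these edges in $T'[L_j]$. The leaf states are determined by one uniform state, the increments on these edges, and the relative patterns on the sets $O_j$. All of these are independent, so $I([n])\le\sum_jI(O_j)+C(J+b)$. Since $\sum_j|O_j\setminus L_j|\le4(J+b)$, adding these vertices one at a time and applying (3) completes the proof. ∎

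For a clade $U$ with root $u$, put $\varphi_U=\mathbb E[\omega^{\sigma_u}\mid\text{leaf states in }U]$ and $\eta_U=\mathbb E|\varphi_U|^2$. Let $\eta$ be the minimum of $\eta_U$ over the clades of $(T,t)$.

**Lemma 4 (Separation).** *Let $T$ have depth $h$ and lengths in $[f,g]$. Then $\eta\ge\max\{e^{-2gh},\,1-e^{2g}/2\}$. Moreover, for every $T'\ne T$ and every $t'$,*

$$d_{TV}(P,Q)\ge\tfrac16\,e^{-4g}(1-e^{-2f})\,\eta^4.$$

*Proof.* By the Cauchy–Schwarz inequality, $\eta_U\ge|\mathbb E\,Y\omega^{-\sigma_u}|^2/\mathbb E|Y|^2$ for any function $Y$ of the leaf states in $U$. Taking $Y=\omega^{\sigma_a}$ for a nearest leaf $a$ gives the first bound. For the second, follow Evans et al. (2000) and take $Y=\sum_{a\in U}2^{-|a|}e^{d(u,a)}\omega^{\sigma_a}$, where $|a|$ counts edges from $u$. Then $\mathbb E\,Y\omega^{-\sigma_u}=1$. Grouping pairs of leaves by their least common ancestor gives $\mathbb E|Y|^2\le\sum_{j\ge0}(e^{2g}/2)^j$.

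Now identify clades with their leaf sets, and take a smallest clade of $T'$ that is not a clade of $T$. It is the union of two disjoint clades $U,V$ of $T$. The path in $T$ between their roots has at least two interior vertices, since otherwise $U\cup V$ would be a clade of $T$ or the whole leaf set. Let $U'$ and $V'$ be the clades hanging off the first and the last of these vertices, and let $l\ge f$ be the distance between these two vertices. Put

$$F=\varphi_U\overline{\varphi_V},\qquad H=\overline{\varphi_{U'}}\varphi_{V'}.$$

Adding $j$ to all states multiplies each $\varphi$ by $\omega^j$. So $F$ depends only on the relative pattern on $U\cup V$, and $H$ only on the relative pattern on its complement. By (F1), they are independent under $Q$.

Under $P$, the same symmetry gives $\mathbb E[\varphi_U\mid\sigma_u]=\eta_U\omega^{\sigma_u}$, and similarly for the other clades. Hence $\mathbb E\,FH\ge\eta^4e^{-4g}$, while $\mathbb EF\cdot\mathbb EH=e^{-2l}\,\mathbb E\,FH$. Since $|F|,|H|\le1$, the value of $\mathbb E\,FH-\mathbb EF\cdot\mathbb EH$ under $P$ differs from its value under $Q$ by at most $6d_{TV}(P,Q)$. ∎

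In the next two lemmas $t$ has entries in $[f,g]$ and $t'$ is arbitrary. Put $\alpha=\gamma/9$. Call a function of a site pattern *Lipschitz* if it changes by at most 1 when one leaf state changes.

**Lemma 5 (A moderate fit is a good fit on average).** *If $A(P,Q)\ge n^{-6}$, then $|\mathbb E_PF-\mathbb E_QF|\le n^{1-\alpha}$ for every Lipschitz function $F$.*

*Proof.* We start with a concentration bound that holds for any tree and any lengths. Apply Lemma 2 with $M=\lceil\sqrt n\rceil$ in place of $m$, giving a set $Z$ and blocks $B_j$. Put

$$V(B)=\sum_{a,b\in B}e^{-d(a,b)},\qquad D=2\sum_j\sqrt{V(B_j)}\le C\Big(\sqrt n\sum_jV(B_j)\Big)^{1/2}.$$

In the construction (F2), let $N$ count the leaves joined to $Z$ by kept edges. It is a sum of independent contributions from the blocks. The triangle inequality gives $(\sum_{a\in B}e^{-d(a,z)})^2\le V(B)$ for any vertex $z$, so $\mathbb EN\le D$. Now delete $Z$ and give fresh states to the clusters that were joined to it. This changes at most $N$ leaf states and makes the blocks independent. Apply the bounded differences inequality to $N$ and to the value of $F$ on the modified pattern, noting that $\sum_j|B_j|^2\le2n^{3/2}$. We obtain

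$$\mathbb P\big(|F-\mathbb EF|>2D+2n^{4/5}\big)\le3\exp(-n^{1/10}).\tag{4}$$

Call an event *certain* if its complement has probability at most $3\exp(-n^{1/10})$. An event certain under $P$ must meet every event certain under $Q$, since otherwise $A(P,Q)<n^{-6}$.

Under $P$, (F4) gives $\sum_jV(B_j)\le Cn^{3/2-\gamma/2}$ for any partition into sets of size at most $M$. Thus $D_P\le Cn^{1-\gamma/4}$. To bound $D_Q$, take the blocks $B'_j$ of $T'$ and put

$$W=\sum_j\Big|\sum_{a\in B'_j}\omega^{x_a}\Big|^2.$$

Then $W/4M$ is Lipschitz and $\mathbb E_PW\le Cn^{3/2-\gamma/2}$. By (4), the event $W\le Cn^{3/2-\gamma/4}$ is certain under $P$. Under $Q$ the summands of $W$ are independent, by (F1), so Hoeffding's inequality makes $W\ge\mathbb E_QW-n^{4/3}$ certain. Therefore

$$\sum_jV_Q(B'_j)=\mathbb E_QW\le Cn^{3/2-\gamma/4},\qquad\text{and so}\qquad D_Q\le Cn^{1-\gamma/8}.$$

Applying (4) to $F$ under both $P$ and $Q$ now gives $|\mathbb E_PF-\mathbb E_QF|\le Cn^{1-\gamma/8}\le n^{1-\alpha}$. ∎

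Put $\delta=n^{-\alpha/4}$ and $m=\lceil n^\beta\rceil$. Here $\beta\in(0,\alpha/20)$ is a sufficiently small constant depending only on $r,f,g$.

**Lemma 6 (Common subtrees).** *If $A(P,Q)\ge n^{-6}$, then there are leaf sets $L_1,\dots,L_J$ with $4\le|L_j|\le m$, omitting $b$ leaves in all, such that $J+b\le Cn/m$ and:*

(a) *$T|L_j=T'|L_j$, the lengths in $T|L_j$ lie in $[f,3g]$, and corresponding lengths in the two trees differ by at most $\delta$;*

(b) *the sets $L_j$ span vertex-disjoint subtrees in both $T$ and $T'$.*

*Proof.* Call a set of at most $2m$ leaves *bad* if the marginals of $P$ and $Q$ on it are at variational distance more than $n^{-\alpha/2}$. Take a maximal family of disjoint bad sets. For each member choose an event that attains this distance, with the larger probability under $P$. The sum of the indicators of these events is Lipschitz, so by Lemma 5 the family has at most $n^{1-\alpha/2}$ members.

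Cut $T$ into blocks by Lemma 2. Discard the blocks that meet a member of the family, and those with fewer than four leaves. This discards at most $2m^2n^{1-\alpha/2}+27n/m\le Cn/m$ leaves. Let $L_1,\dots,L_J$ be the remaining blocks. By maximality, no subset of any $L_i\cup L_j$ is bad.

Each $T|L_j$ has depth at most $\log_2m$ and lengths in $[f,3g]$. By Lemma 4, its distribution is at distance at least $cm^{-C}$ from that of any other topology. For small $\beta$ this exceeds $n^{-\alpha/2}$, so $T'|L_j=T|L_j$.

For any two retained leaves, (F1) gives $|e^{-d}-e^{-d'}|\le2n^{-\alpha/2}$. For small $\beta$ it follows that $|d-d'|\le\delta/2$ whenever $d$ or $d'$ is at most $C\log m$. The length of an edge of $T|L_j$ is given by the usual three-point or four-point formula, applied to leaves within distance $C\log m$ of that edge. This proves (a).

The subtrees $T[L_j]$ are disjoint by construction. Suppose that $T'[L_i]$ and $T'[L_j]$ share a vertex $z$. By (a), $z$ lies on a path between leaves $a_1,a_2\in L_i$, and on a path between leaves $a_3,a_4\in L_j$, with all four leaves within distance $C\log m$ of $z$. Then

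$$d'(a_1,a_3)+d'(a_2,a_4)\le d'(a_1,a_2)+d'(a_3,a_4).$$

In $T$ the two paths are disjoint, so with $d$ in place of $d'$ the left side exceeds the right side by at least $2f$. This contradicts $|d-d'|\le\delta/2$. ∎

### 7.2. Proof of Theorem 3

Write $S_P=S_{T,t}$, and note that $S_P\ge P$. By Lemma 1(a), for any $w\ge0$,

$$\mathbb E_P\sqrt{\sup_{|s|\ge w}Q_s/S_P}\ \le\ \sqrt2\,n^5\sup_{|s|\ge w}A(P,Q_s).\tag{5}$$

If $A(P,Q_s)<n^{-6}$ for all $s$, then (5) with $w=0$ proves the theorem. Otherwise rescale $t'$ so that $A(P,Q)\ge n^{-6}$, and take the sets $L_j$ from Lemma 6. Let $Y=(Y_1,\dots,Y_J)$ be their relative patterns, with law $p_s$ under $P_s$ and $q_s$ under $Q_s$. By (F1), both laws are products over $j$. From now on,

$$w=n^{-1/2}\log n.$$

*Step 1: Only rates near one value matter.* We use many short edge-disjoint paths, as do Mossel and Roch (2013). Removing cherries one at a time shows that a binary tree with $\ell$ leaves has $\lfloor\ell/2\rfloor$ edge-disjoint paths between leaves. At least half of them have at most eight edges. So the trees $T|L_j$ contain at least $n/6$ such short paths in all.

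The events that the two ends of a path agree are determined by $Y$, and they are independent under $P$ and under every $Q_s$. Let $\mathbf v$ and $\mathbf v_s$ be the vectors of the values $e^{-d}$ and $e^{-e^sd'}$ for these paths. By (F3),

$$A(P,Q_s)\le A(p_0,q_s)\le\exp(-\|\mathbf v-\mathbf v_s\|^2/8).$$

In particular $\|\mathbf v-\mathbf v_0\|\le C\sqrt{\log n}$. Also $\|\mathbf v_s-\mathbf v_0\|\ge c\sqrt n\min(|s|,1)$, because the path lengths are bounded above and below. Hence, for any fixed $K$ and large $n$,

$$A(p_0,q_s)\ge n^{-K}\quad\text{implies}\quad|s|\le w/3.\tag{6}$$

By (F5) and Lemma 6(a), corresponding factors of $p_0$ and $q_0$ have likelihood ratio in $[\frac12,2]$. For such factors $KL\le C(1-A)\le-C\log A$. Summing gives $KL(p_0\|q_0)\le C\log n$.

Let $s_0$ minimize $KL(p_0\|q_s)$ on $[-1,1]$. By (F3) and (6), $|s_0|\le w/3$. Replace $t'$ by $e^{s_0}t'$, which does not change the statement to be proved. Corresponding lengths now differ by at most $2\delta$, and

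$$\mathbb E_P\,\partial_s\log q_s(Y)\big|_{s=0}=0,\qquad A(P,Q_s)<n^{-6}\ \text{ for }|s|\ge w.$$

By (5), the rates with $|s|\ge w$ contribute at most $\sqrt2/n$ to (1). It remains to deal with $S^*=\max_{|s|\le w}Q_s$.

*Step 2: The two likelihoods of $Y$ have the same shape.* The function $E(s)=\log q_s(Y)-\log p_s(Y)$ is a sum of $J$ independent terms. By (F5), the first two derivatives of each term are at most $Cm^3\delta$ in absolute value for $|s|\le w$. Also $\mathbb E_PE'(0)=0$. By Hoeffding's inequality, $|E'(0)|\le Cm^3\delta\sqrt n\log n$ with probability at least $1-1/n$. In that case

$$|E(s)-E(0)|\le Cm^3\delta\log^2n\le\zeta:=n^{-\alpha/20}\quad\text{for }|s|\le w.\tag{7}$$

The second derivative of $\log p_s(Y)$ at 0 has mean $-\sum_jI(L_j)$. This is at most $-cn$, since each short path contributes information at least $c$. With probability at least $1-1/n$, the second derivative is within $Cm^2\sqrt n\log n$ of its mean. The third derivative is at most $Cnm^3$ in absolute value. So, with this probability, $\log p_s(Y)$ is concave on $[-w,w]$.

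Let $\mathcal G$ be the event that this concavity and (7) both hold.

*Step 3: The rest of the data says little about the rate.* For a pattern $x$ whose relative patterns are $y$, write

$$\sqrt{P_s(x)}=a(s)R(s),\qquad\sqrt{Q_s(x)}=\tilde a(s)\tilde R(s),$$

where $a(s)=\sqrt{p_s(y)}$ and $\tilde a(s)=\sqrt{q_s(y)}$. Define

$$\Xi(x)=\int_{-w}^wa(s)|R'(s)|\,ds,\qquad\tilde\Xi(x)=\int_{-w}^w\tilde a(s)|\tilde R'(s)|\,ds.$$

By the chain rule for Fisher information, $4\sum_xa(s)^2R'(s)^2=I([n])-\sum_jI(L_j)$. Lemma 3 bounds this by $Cnm^{-\gamma}$, and it does the same for the second tree. Minkowski's inequality then gives, in the Euclidean norm over $x$,

$$\|\Xi\|,\ \|\tilde\Xi\|\le\kappa:=Cm^{-\gamma/2}\log n.\tag{8}$$

Similarly, $\sqrt{S^*}\le\sqrt Q+\int_{-w}^w|\partial_s\sqrt{Q_s}|\,ds$ and $I([n])\le Cn$ give

$$\|\sqrt{S^*}\|\le C\log n.\tag{9}$$

*Step 4: The gains cancel.* Fix $x\in\mathcal G$, and put $\Lambda=\max_{|s|\le w}a(s)/a(0)\geq 1$. By concavity, $a(s')\ge\min\{a(0),a(s)\}$ for $s'$ between $0$ and $s$.

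At a point $s$ attaining $\Lambda$, this gives $R(s)\ge R(0)-\Xi/a(0)$. Hence

$$\sqrt{S_P}\ge\Lambda(\sqrt P-\Xi).$$

For any $|s|\le w$ and $s'$ between $0$ and $s$, it gives $a(s)/a(s')\le\Lambda$. By (7), $\tilde a(s)/\tilde a(s')\le e^\zeta\Lambda$. Writing $\tilde R(s)=\tilde R(0)+\int_0^s\tilde R'$, we obtain

$$\sqrt{S^*}\le e^\zeta\Lambda(\sqrt Q+\tilde\Xi).$$

Let $\mathcal G'$ be the part of $\mathcal G$ on which $\Xi\le\sqrt{\kappa P}$. By (8), its complement has probability at most $\kappa+2/n$ under $P$. On $\mathcal G'$ the factor $\Lambda$ cancels, so this event contributes at most

$$\frac{e^\zeta}{1-\sqrt\kappa}\sum_x\sqrt P\,(\sqrt Q+\tilde\Xi)\le A(P,Q)+C(\zeta+\sqrt\kappa)$$

to $\mathbb E_P\sqrt{S^*/S_P}$. By $S_P\ge P$, the Cauchy–Schwarz inequality and (9), the complement contributes at most $C\sqrt{\kappa+2/n}\,\log n$. All the error terms are bounded by a fixed negative power of $n$, which proves (1). ∎

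### 7.3. Proof of Theorem 2

We apply Markov's inequality to square roots of likelihood ratios over a finite net, a standard device (see Wong and Shen, 1995).

Let $\Delta$ be a lower bound on $d_{TV}(p_{T,\rho_it},p_{T',t'})$ over all $i$, all $T'\ne T$ and all $t'$. By Lemma 4, we may take $\Delta$ to be a positive constant in case (i), and a positive constant times $e^{-8gh}$ in case (ii). If the constant $c$ in the depth condition is small enough, then in both cases $\Delta^2\ge8n^{-c_0}$ for large $n$.

Suppose that $\mathcal L(T')\ge\mathcal L(T)$ for some $T'\ne T$. Then some $t''$ in the set given by Lemma 1(b) satisfies

$$\prod_{i=1}^k\sqrt{(1+1/n)\,\frac{S_{T',t''}(u_i)}{S_{T,t}(u_i)}}\ \ge\ 1.$$

The factors are independent, and $S_{T,t}=S_{T,\rho_it}$. By Theorem 3 and (F3), each factor has mean at most $1-\Delta^2/2+2n^{-c_0}\le1-\Delta^2/4$. There are at most $e^{Cn\log n}$ pairs $(T',t'')$. Hence $\epsilon_k\le\exp(Cn\log n-k\Delta^2/4)$, which gives both parts. ∎

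### 7.4. Proof of Theorem 1

Letting $\rho\to\infty$ shows that $r^{-n}\le S_{T',t'}\le1$.

*Part (i):* Let $N_1$ count the sites at which taxa $2,\dots,n$ agree and taxon 1 differs from them. Let $N_2$ count the sites at which taxa $2,\dots,n$ do not all agree. We claim that if $N_1\ge2r^nN_2$, then for every $T'$,

$$\mathcal L(T')=r^{-N_1-N_2}\,\mathcal L(T'|\{2,\dots,n\}),\tag{10}$$

where the right side is computed from the data without taxon 1.

Write $S$ and $S^-$ for the maximized site likelihoods with and without taxon 1. Both equal $1/r$ at a constant site. Letting the pendant edge of taxon 1 grow to infinity shows that the left side of (10) is at least the right side.

For the converse, scale this edge to length 1. Let $l$ be the total length of the other edges, and put $z=l/(1+l)$. We use (F2).

At a site counted by $N_1$, we have $S^-=1/r$. The pattern has conditional probability at most $r^{-3}$ unless the pendant edge is the only one cut, in which case it has conditional probability $r^{-2}$. That event has probability $(1-e^{-\rho})e^{-\rho l}\le1-z$. So $S\le(S^-/r)e^{-z/2}$.

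At a site counted by $N_2$, the configurations in which the pendant edge is cut contribute at most $S^-/r$. The others require a cut elsewhere, so they contribute at most $e^{-\rho}(1-e^{-\rho l})\le z$. Since $S^-/r\ge r^{-n}$, we get $S\le(S^-/r)e^{r^nz}$. Multiplying over the sites proves (10).

Now give the pendant edge of taxon $j$ in $T$ the length $\varepsilon^j$, and give each interior edge the length $\varepsilon^n$. Among the taxa $j,\dots,n$, the probability that only $j$ differs is at least of order $\varepsilon^j$. The probability that $j+1,\dots,n$ do not all agree is $O(\varepsilon^{j+1})$. For small $\varepsilon$, with probability tending to 1, we can therefore apply (10) to remove the taxa $1,\dots,n-3$ in turn. There is only one tree on the last three taxa, so $\mathcal L(T')$ does not depend on $T'$. ∎

*Part (ii):* For a distribution $\mu$ on patterns, put $\Psi_{T}(\mu)=\sup_t\sum_x\mu(x)\log S_{T,t}(x)$. This is continuous in $\mu$, and it equals $k^{-1}\log\mathcal L(T)$ when $\mu$ is the empirical distribution. So it suffices to find trees $T,T'$ and a limit $P^*$ of distributions $p_{T,t}$ with $\Psi_{T'}(P^*)>\Psi_T(P^*)$.

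*Step 1: The example.* Let $T$ be the caterpillar tree with leaves in the order

$$1,\ 2,\ 3,\ z_0,z_0',\ z_1,z_1',\ \dots,\ z_{J-1},z_{J-1}',\ z_J,$$

followed by $z_J'$ if $n$ is odd. Obtain $T'$ by exchanging 2 and 3. We also call $z_0$ taxon 4.

Under $P^*$, each twin $z'_j$ is at distance 0 from $z_j$, and $z_{j-1}$ is at distance 1 from $z_j$. The taxa $1,2,3,4$ form a star with pendant lengths $\tau+1,\tau+1,\tau,\tau$, where $\tau$ is a large constant chosen in Step 5. Constants may now depend on $r$ and $\tau$, and limits are taken as $J\to\infty$.

Let $x$ be the pattern on $1,2,3,4$, and let $\xi_j=\sigma_{z_j}-\sigma_{z_{j-1}}$. These are independent under $P^*$.

Consider any lengths on $T$ or $T'$, and a pattern in which all twins agree. For $j<J$, bound by 1 the transition probability on the edge between the attachment points of $z_j$ and $z'_j$. Sum out $z'_J$ if it is present. This bounds the likelihood at rate $e^s$ by

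$$Q_s(x,\xi)=q_{e^s\lambda}(x)\prod_{j=1}^J\pi_{e^sb_j}(\xi_j).$$

Here $q_\lambda$ is the quartet distribution on $12|34$ (for $T$) or $13|24$ (for $T'$), and $\pi_b$ is the law of an increment on an edge of length $b$. The lengths $\lambda$ and $b_j$ are sums of the original ones and do not depend on $s$. Conversely, any such $Q_s$ arises in the limit as the paths between twins shrink to zero.

So, for either tree, $\Psi(P^*)$ is the supremum over $(\lambda,b)$ of

$$\Phi(\lambda,b)=\mathbb E\sup_s\big[H(s)+\ell(s)\big],\qquad H(s)=\sum_j\log\pi_{e^sb_j}(\xi_j),\quad\ell(s)=\log q_{e^s\lambda}(x).$$

Allowing the central quartet edge to have length zero does not increase this supremum. Let $\lambda^*$ be the lengths of the true star, and put $q^*=q_{\lambda^*}$.

*Step 2: A nearly optimal fit on $T$.* Choose $(\lambda,b)$ within $J^{-3}$ of the supremum for $T$, and put $S=\sup_sQ_s$. Comparison with the true parameters gives $\mathbb E\log(S/P^*)\ge-1$. Lemma 1(a) applies to this family, with the same proof. With Jensen's inequality it shows that $A(P^*,Q_s)\ge n^{-6}$ for some $s$, and we rescale so that $s=0$. By (F3),

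$$\sum_j(e^{-b_j}-e^{-1})^2\le C\log J.\tag{11}$$

Consequently, outside any fixed neighbourhood of $s=0$, the true and fitted laws of $\xi$ have affinity at most $e^{-cJ}$.

Let $\mathcal E$ be the event that $x$, or one $\xi_j$, takes a specified value, so that $P^*(\mathcal E)\ge c$. By (F5), $Q_s(\mathcal E)\le CQ_0(\mathcal E)$ for $|s|\le1$. Lemma 1(a) therefore gives

$$\sum_{\mathcal E}\sqrt{SP^*}\le Cn^5\big(\sqrt{Q_0(\mathcal E)}+e^{-cJ}\big),\qquad\sum_{\mathcal E^c}\sqrt{SP^*}\le2n^5.$$

Applying Jensen's inequality separately on $\mathcal E$ and on $\mathcal E^c$ forces $Q_0(\mathcal E)\ge J^{-C}$. Together with (11), this shows that, for all values of the data,

$$\ell(0)=O(\log J),\qquad H(0)=H^*+o(J),\tag{12}$$

where $H^*=\sum_j\log\pi_1(\xi_j)$.

*Step 3: The fitted rate.* Let $\iota>0$ be the Fisher information about $s$ in one increment of length 1. By (F5), $H$ is a sum of independent terms with uniformly bounded derivatives. By (11), after a rescaling by $e^{o(1)}$ we may assume that $\mathbb EH'(0)=0$. Moreover, $\operatorname{Var}H'(0)\sim\iota J$ and $\mathbb EH''(0)\sim-\iota J$.

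For a small fixed $\varepsilon_0>0$, consider the event $\mathcal G$, depending only on $\xi$, that

$$H''\le-\iota J/2\ \text{ on }[-\varepsilon_0,\varepsilon_0],\qquad\sup_{|s|\ge\varepsilon_0}H(s)\le H^*-cJ.$$

It has probability at least $1-e^{-cJ}$. For the first condition this follows from Hoeffding's inequality and $H'''=O(J)$. For the second it follows from Lemma 1(a), the affinity bound after (11), and Markov's inequality. Conditioning on $\mathcal G$ changes $\Phi$ by $O(Je^{-cJ})$. We condition on it from now on, and we keep $b$ fixed up to the rescaling below.

For either quartet topology, and any quartet lengths with $\ell(0)=O(\log J)$, (12) shows that $H$ and $H+\ell$ have unique maximizers $\hat s$ and $s_x$, both in $(-\varepsilon_0,\varepsilon_0)$.

The mean value theorem gives $|\hat s|\le C|H'(0)|/J$, and $\hat s=H'(0)/(\iota J)+o(J^{-1/2})$ in $L^2$. After one more shift of the origin of $s$, by $o(J^{-1/2})$, we have

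$$\mathbb E\hat s=0,\qquad\mathbb E\hat s^2\sim1/(\iota J),\qquad\mathbb E|\hat s|^3=O(J^{-3/2}).$$

Also $s_x-\hat s=-\ell'(s_x)/H''(\bar s)$ for some $\bar s$ between $s_x$ and $\hat s$. So $J(s_x-\hat s)$ is bounded, and it differs from $\ell'(0)/\iota$ by a term tending to zero in probability. Uniformly in the quartet lengths and in $x$, we conclude that

$$\mathbb E[s_x\mid x]=\frac{\ell'(0)}{\iota J}+o(J^{-1}),\qquad\mathbb E[s_x^2\mid x]=\frac1{\iota J}+o(J^{-1}),\qquad\mathbb E[|s_x|^3\mid x]=o(J^{-1}).\tag{13}$$

In particular $\Phi(\lambda,b)=\mathbb E\max H+\mathbb E\log q_\lambda(x)+o(1)$. Comparing our nearly optimal $\lambda$ with $\lambda^*$ gives $q_\lambda\to q^*$. Pairwise distances determine the lengths on a quartet, so $\lambda\to\lambda^*$.

*Step 4: The bias.* Let $\nabla$ denote the gradient in $\lambda$. Since $s_x$ is a nondegenerate maximizer, $\nabla\Phi=\mathbb E[(\nabla\ell)(s_x)]$. For either topology and $\lambda\to\lambda^*$, Taylor's formula and (13) give

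$$\nabla\Phi=\nabla\,\mathbb E\log q_\lambda(x)+\frac1{2\iota J}\,\mathbb E\,\nabla\big(\ell''(0)+\ell'(0)^2\big)\Big|_{\lambda^*}+o(J^{-1}).$$

Write $\ddot q=\partial_s^2q_{e^s\lambda}|_{s=0}$, and define $\langle u,v\rangle=\sum_xu(x)v(x)/q^*(x)$. We have $\ell''(0)+\ell'(0)^2=\ddot q/q_\lambda$, and $\sum_x\ddot q=0$ for all $\lambda$. So the expectation in the second term equals $-\langle\ddot q,\nabla q\rangle$, evaluated at $\lambda^*$.

Put $v=(\lambda-\lambda^*)\cdot\nabla q|_{\lambda^*}$. The five components of $\nabla q$ are linearly independent, again because of the pairwise distances. Integrating the gradient gives

$$\Phi(\lambda,b)-\Phi(\lambda^*,b)=-\big(\tfrac12+o(1)\big)\|v\|^2-\frac{\langle\ddot q,v\rangle}{2\iota J}+o(\|v\|/J).\tag{14}$$

The value $\Phi(\lambda^*,b)$ is the same for both topologies.

Let $\mathcal N$ be the span of the four derivatives of $q$ in the pendant lengths. For a quartet topology $\chi$, let $\nu_\chi$ be the component orthogonal to $\mathcal N$ of the derivative in the central length. That length is nonnegative, so $v$ ranges over the part of $\mathcal N+[0,\infty)\nu_\chi$ near the origin. The maximum of (14) is therefore

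$$\frac1{8\iota^2J^2}\left(\|\mathrm{proj}_{\mathcal N}\,\ddot q\|^2+\frac{\max\{0,-\langle\ddot q,\nu_\chi\rangle\}^2}{\|\nu_\chi\|^2}\right)+o(J^{-2}).$$

It follows that $\Psi_{T'}(P^*)>\Psi_T(P^*)$ for large $J$, provided that

$$\langle\ddot q,\nu_{12|34}\rangle>0>\langle\ddot q,\nu_{13|24}\rangle.\tag{15}$$

*Step 5: The choice of $\tau$.* Let $\psi_{ij}=r\mathbf 1[x_i=x_j]-1$. These six functions are orthogonal, with equal norms, under the uniform distribution. As $\tau\to\infty$,

$$r^4q=1+\sum_{i<j}e^{-d_{ij}}\psi_{ij}+O(e^{-3\tau}).$$

The same error bound holds for first derivatives in the lengths, and the error for $\ddot q$ is $O(\tau^2e^{-3\tau})$.

At the star, $d_{ij}=2\tau+o_i+o_j$ with $o=(1,1,0,0)$. Multiply all vectors by $r^4e^{2\tau}$, and represent $\sum y_{ij}e^{-o_i-o_j}\psi_{ij}$ by $y\in\mathbb R^6$, with standard basis $\mathbf e_{ij}$. The inner product converges to a positive definite form on $\mathbb R^6$ that is invariant under exchanging taxa 1 and 2. The space $\mathcal N$ converges to $\{y:y_{ij}=c_i+c_j\}$, which contains the all-ones vector and $\mathbf e_{12}-\mathbf e_{34}$.

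Modulo this space, the limit of the central derivative for $ij|kl$ is $\mathbf e_{ij}+\mathbf e_{kl}$. So the three limiting vectors $\nu_\chi$ are nonzero and sum to zero.

The coordinates of $\ddot q$ are $d_{ij}^2-d_{ij}$. These equal $2o_io_j$ plus terms of the form $c_i+c_j$ with $c_i=O(\tau^2)$. Subtracting the corresponding combination of pendant derivatives leaves $2\mathbf e_{12}+O(\tau^2e^{-\tau})$. Thus the component of $\ddot q$ orthogonal to $\mathcal N$ converges to the limiting vector $\nu_{12|34}$.

The first inner product in (15), so normalized, therefore tends to $\|\nu_{12|34}\|^2>0$. By the symmetry between taxa 1 and 2, and because the three vectors sum to zero, the second tends to $-\frac12\|\nu_{12|34}\|^2$. So (15) holds for all large $\tau$, which completes the proof. ∎
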